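# ORTHOGONALITY PATTERNS OF EIGENVECTORS AND A ZERO-ONE LAW FOR THE GMRES MIN-MAX PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case residual of GMRES is the value of a max-min problem, and it is usually estimated by the min-max value $\min_p\|p(A)\|$. For normal matrices the two values coincide and are given by a convex program. The same holds for the corresponding values in the Arnoldi method. We ask which of the orthogonality relations between the eigenvectors can be given up.

For a matrix of order $N$ with distinct nonzero eigenvalues, join two eigenvectors by an edge when they are not orthogonal. We prove that the two values agree at every step, for all complex matrices with a given graph, if and only if each component of the graph is a tree or a triangle. For every other graph, the gap between the two GMRES values at step $N-1$ can be arbitrarily close to 1. For real eigenvalues and eigenvectors we prove a similar alternative for patterns of acute, right and obtuse angles. In that case pairwise obtuse eigenvectors always give equality. Finally, for $N\ge4$, we characterize the eigenvector bases near which the GMRES equality holds for every spectrum. They include all bases whose graph is a tree, and no orthogonal basis.

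**Key words.** Krylov subspaces, worst-case GMRES, ideal GMRES, Arnoldi method, min-max problem, nonnormal matrices, convex optimization, KKT optimality conditions.

## 1. Introduction.

The GMRES method [16] for $Ax=b$ and the Arnoldi method [15] for $Au=\lambda u$ both draw their approximations from a Krylov subspace $\mathcal K_m(A,v)=\mathrm{span}\{v,Av,\dots,A^{m-1}v\}$. Their convergence can be estimated in two ways. One may look for the worst initial vector, letting the method choose its polynomial afterwards. Or one may look for a single polynomial that is good for all initial vectors. For GMRES this gives

$$\max_{\|v\|=1}\ \min_{p}\|p(A)v\|\ \le\ \min_{p}\|p(A)\|, \tag{1.1}$$

where $p$ has degree at most $m$ and $p(0)=1$. The two sides are known as worst-case GMRES and ideal GMRES [8].

Greenbaum and Gurvits [7] and Joubert [12] proved that (1.1) is an equality if $A$ is normal or if $m=1$. Bellalij, Saad and Sadok [1] treated the normal case for both methods by convex programming. They showed that the Karush-Kuhn-Tucker (KKT) conditions for the worst initial vector are the equations that characterize the polynomial of best approximation. They also suggested that this approach should be useful for nonnormal matrices.

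Some hypothesis must replace normality. The inequality can be strict [4], and Toh [20] found matrices of order four for which the ratio of the two sides is unbounded. More examples appear in [5]. On the positive side, equality has been established for a Jordan block at certain steps [19]. There are also criteria for equality in terms of the maximal singular vectors of the optimal matrix $p(A)$ [7, 19, 6]. These criteria concern one spectrum and one step, and they require the solution of the min-max problem.

The argument of [1] works for every spectrum, since it uses only the $N(N-1)/2$ orthogonality relations between the eigenvectors. Our purpose is to find out which sets of these relations are sufficient. We have not seen this question in the literature. For matrices with distinct nonzero eigenvalues the answer is a zero-one law. If every component of the graph of nonorthogonal pairs is a tree or a triangle, the gap in (1.1) is zero, however ill-conditioned the eigenvectors are. For any other graph, the supremum of the gap over all matrices with that graph and all steps is one. We also solve the real version of the problem, in which the signs of the inner products are prescribed. For $N\ge4$ we then determine when equality for all spectra survives perturbation of the eigenvectors.

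Several of our tools come from other subjects. Trees and nonpositive off-diagonal entries are known sources of exact semidefinite relaxations in quadratic programming [13, 18]. The underlying fact about the nullity of semidefinite matrices on trees can be found in [11]. The topological argument in Section 3.2 follows an idea of Gutkin, Jonckheere and Karow [10]. For triangles we use convexity theorems of Brickman [2] and of Lau, Li and Poon [14], together with a small instance of the factorization behind Sarason's interpolation theorem [17].

**1.1. Overview.** Section 2 formulates the two approaches for a diagonalizable matrix. In Section 3 we find rank-one solutions of the KKT equations for trees, obtuse bases and triangles. Section 4 constructs the counterexamples. The main results are stated and proved in Section 5, and Section 6 contains some remarks.

**1.2. Preliminaries and notations.** Throughout,

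$$A=U\Lambda U^{-1},\qquad U=[u_1,\dots,u_N],\qquad \Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_N),$$

the $\lambda_j$ are distinct and nonzero, and $1\le m\le N-1$. We put $G=U^HU$ and $\|\alpha\|_G^2=\alpha^HG\alpha$. For $d\in\mathbb C^N$ we write $D=\mathrm{diag}(d)$ and

$$T(d)=UDU^{-1},\qquad M(d)=G-D^HGD=\big(G_{jk}(1-\bar d_jd_k)\big).$$

Thus $M(d)=U^H(I-T(d)^HT(d))U$.

The entrywise product is denoted by $\circ$, the vector of ones by $\mathbf 1$, and the vector of diagonal entries of $X$ by $\mathrm{dg}(X)$. The open unit disk is $\mathbb D$, and $\Sigma$ is the space of complex vectors whose entries sum to zero. As in [1], $V_m$ is the $N\times m$ matrix with entries $\lambda_j^{k-1}$, and $W_{m+1}=[e_1,V_m]$.

The *eigenvector graph* of $A$, also called the graph of $G$, has vertices $1,\dots,N$. Two distinct vertices $j,k$ are adjacent exactly when $G_{jk}\ne0$. An isolated vertex counts as a tree.

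If $U$ is real, an edge is *acute* when $G_{jk}>0$ and *obtuse* when $G_{jk}<0$. This defines the *signed graph*. A cycle is *frustrated* if it has an odd number of acute edges, a property unaffected by replacing $u_j$ with $-u_j$. A component without frustrated cycles is called *obtuse*. If we change signs so that the edges of a spanning tree of such a component are obtuse, then all its edges become obtuse.

## 2. Outline of the two approaches for a diagonalizable matrix.

**2.1. Review.** Consider the affine spaces

$$\mathcal D_m^{(V)}=\{V_{m+1}t:\ t_1=1\},\qquad \mathcal D_m^{(W)}=\{W_{m+1}t:\ t_1=1\}.$$

Let $r^{(m)}$ be the $m$th GMRES residual. For the Arnoldi method, let $v=U\alpha$ be the initial vector and $\mathcal P_m$ the orthogonal projector onto $\mathcal K_m(A,v)$. The two quantities studied in [1] are

$$\|r^{(m)}\|=\min_{d\in\mathcal D_m^{(V)}}\|T(d)r^{(0)}\|,\qquad \|(I-\mathcal P_m)\alpha_1u_1\|=\min_{d\in\mathcal D_m^{(W)}}\|T(d)v\|.$$

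**2.2. The approximation problem.** For any affine subspace $\mathcal D\subset\mathbb C^N$, define

$$\Psi=\max_{x\in\mathbb C^N,\ \|x\|=1}\ \min_{d\in\mathcal D}\|T(d)x\|,\qquad \Phi=\min_{d\in\mathcal D}\|T(d)\|.$$

The maximum exists because the inner minimum is upper semicontinuous in $x$. Clearly $\Psi\le\Phi$. For the two spaces above we write $\Psi_m^{(V)},\Phi_m^{(V)}$ and $\Psi_m^{(W)},\Phi_m^{(W)}$. The first two are the sides of (1.1), and they lie in $[0,1]$.

**2.3. The optimization problem.** On the compact convex set $\mathcal R=\{R\succeq0:\ \mathrm{tr}(GR)=1\}$, put

$$f(d,R)=\mathrm{tr}(D^HGDR)=d^H(G\circ R^T)d,\qquad F(R)=\min_{d\in\mathcal D}f(d,R).$$

The function $F$ is concave. Since $f(d,\alpha\alpha^H)=\|T(d)U\alpha\|^2$, we have $\max_{R\in\mathcal R} f(d,R)=\|T(d)\|^2$. As $f$ is convex in $d$ and linear in $R$, the minimax theorem applies, and

$$\Phi^2=\max_{R\in\mathcal R}F(R),\qquad \Psi^2=\max_{R\in\mathcal R,\ \mathrm{rank}\,R=1}F(R). \tag{2.1}$$

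The following KKT conditions are a form of the standard duality for this problem; see [21, 6]. For a given $d$ we write

$$g(R)=(G\circ R^T)d=\mathrm{dg}(GDR).$$

LEMMA 2.1. *Assume that $\Phi=1$, and let $d\in\mathcal D$ satisfy $\|T(d)\|=1$. Then $M(d)\succeq0$, and $R\in\mathcal R$ maximizes $F$ if and only if*

$$M(d)R=0\qquad\text{and}\qquad (d'-d)^Hg(R)=0\quad\text{for all }d'\in\mathcal D. \tag{2.2}$$

*Proof.* The matrix $M(d)$ is semidefinite because $T(d)$ is a contraction. Therefore

$$F(R)\le f(d,R)=1-\mathrm{tr}(M(d)R)\le1.$$

The last inequality is an equality exactly when $M(d)R=0$. The first is an equality exactly when $d$ minimizes the convex quadratic $f(\cdot,R)$ on $\mathcal D$, which is the second condition in (2.2). □

## 3. Rank-one solutions of the KKT equations.

**3.1. General context.** We say that a positive definite matrix $G$ has the *rank-one property* if, whenever $M(d)\succeq0$, $R\succeq0$ and $M(d)R=0$, there is a vector $\alpha$ with

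$$M(d)\alpha=0,\qquad g(\alpha\alpha^H)=g(R). \tag{3.1}$$

A real $G$ has the *real rank-one property* if this holds for real $d$ and $R$, with a real $\alpha$.

These properties do not depend on the scaling of the eigenvectors (by real factors in the real case). Indeed, for an invertible diagonal $C$, replacing $G$ and $R$ by $C^HGC$ and $C^{-1}RC^{-H}$ leaves $g(R)$ unchanged.

LEMMA 3.1. *Consider the diagonal blocks of $G$ that correspond to the components of its graph.*

1. *If all blocks have the rank-one property, then $\Psi=\Phi$ for every $\mathcal D$.*
2. *If $U$ is real, $\overline{\mathcal D}=\mathcal D$, and all blocks have the real rank-one property, then $\Psi=\Phi$, and $\Psi$ is attained at a real vector.*

*Proof.* The case $\Phi=0$ is trivial, so we scale $\mathcal D$ to have $\Phi=1$. Let $d$ and $R$ be optimal. Under the second set of assumptions, $\bar d$ and $\bar R$ are also optimal, so by convexity we may take $d$ and $R$ real.

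Both $G$ and $M(d)$ are block diagonal. Hence each diagonal block of $R$ is annihilated by the corresponding block of $M(d)$, and $g(R)$ depends only on these diagonal blocks. Solving (3.1) on each component and concatenating the solutions, we solve it for $G$. Then

$$\alpha^HG\alpha=\alpha^HD^HGD\alpha=d^Hg(\alpha\alpha^H)=d^Hg(R)=1.$$

So $\alpha\alpha^H$ belongs to $\mathcal R$ and satisfies (2.2). The result follows from (2.1), with $x=U\alpha$. □

In the rest of this section, $G$ has order $n$ and a connected graph.

LEMMA 3.2. *If $M(d)\succeq0$, then either $d\in\mathbb D^n$, or $d=\zeta\mathbf 1$ with $|\zeta|=1$.*

*Proof.* The diagonal of $M(d)$ shows that all $|d_j|\le1$. If $|d_j|=1$, the $j$th diagonal entry vanishes, and hence so does the $j$th row. This gives $d_k=d_j$ for every neighbor $k$ of $j$, and the graph is connected. □

We call these the *interior case* and the *constant case*. In the interior case, $M(d)$ has the same graph as $G$. If its nullity is at most one, then $R$ itself has the form $\alpha\alpha^H$ and (3.1) holds.

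In the constant case, which includes the stagnation of ideal GMRES, we have $M(d)=0$. What must be shown is then that

$$\text{for every }R\in\mathcal R\text{ there is }\alpha\text{ with }\ \bar\alpha\circ G\alpha=\mathrm{dg}(GR). \tag{3.2}$$

We shall use the Perron-Frobenius theorem in the following form: a positive semidefinite matrix with a connected graph and nonpositive off-diagonal entries has nullity at most one.

**3.2. Application to trees.** Consider the condition

**(S)** *the graph of $G$ is connected, and $\dim\ker M(d)\le1$ whenever $d\in\mathbb D^n$ and $M(d)\succeq0$.*

PROPOSITION 3.3. *Condition (S) holds if the graph of $G$ is a tree. It is an open condition on $G$, and it implies the rank-one property.*

*Proof.* The case $n=1$ is trivial, so let $n\ge2$. On a tree, a diagonal unitary similarity makes all edge entries of $M(d)$ negative. The first assertion thus follows from the Perron-Frobenius theorem.

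For $z\in\mathbb C^n$, let $H(z)$ be the Hermitian matrix with entries $G_{jk}(\bar z_j+z_k)$. If $H(z)\succeq0$, then all $\mathrm{Re}\,z_j\ge0$. For any $z$ with nonnegative real parts, the numbers $d_j=(1-z_j)/(1+z_j)$ satisfy

$$1-\bar d_jd_k=\frac{2(\bar z_j+z_k)}{(1+\bar z_j)(1+z_k)},$$

so $M(d)$ is congruent to $H(z)$. Every $d\in\mathbb D^n$ arises in this way. By Lemma 3.2, for a connected graph (S) is therefore equivalent to

$$z\notin i\mathbb R\mathbf 1,\quad H(z)\succeq0\quad\Longrightarrow\quad\dim\ker H(z)\le1. \tag{3.3}$$

Since $H(z+it\mathbf 1)=H(z)$ for real $t$, it suffices to test (3.3) on the compact set where $\|z\|=1$ and $\mathrm{Im}\sum z_j=0$. The semidefinite matrices of nullity at least two form a closed set, and connectedness persists under small perturbations. Hence (S) is open.

It remains to deduce (3.2) from (S). For a unit vector $z\in\Sigma$, let $\mu(z)$ be the smallest eigenvalue of the pencil $(H(z),G)$. The matrix

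$$H(z)-\mu(z)G=H\big(z-\tfrac12\mu(z)\mathbf 1\big)$$

is semidefinite and singular. As $z$ is not constant, (3.3) shows that its kernel is a line $[\alpha(z)]$, which therefore depends continuously on $z$.

We have thus mapped the sphere $S^{2n-3}$ into $\mathbb{CP}^{n-1}$. The group $\pi_{2n-3}(\mathbb{CP}^{n-1})$ is trivial: it is $\pi_1(S^2)$ for $n=2$, and it is isomorphic to $\pi_{2n-3}(S^{2n-1})$ for $n\ge3$. So $z\mapsto[\alpha(z)]$ extends continuously to the unit ball of $\Sigma$. On this ball define

$$h(z)=\mathrm{dg}(GR)-\overline{\alpha(z)}\circ G\alpha(z),\qquad\text{where }\|\alpha(z)\|_G=1.$$

The map $h$ is well defined and continuous, and its values lie in $\Sigma$. On the sphere,

$$2\,\mathrm{Re}\,z^Hh(z)=\mathrm{tr}(H(z)R)-\mu(z)\ge0.$$

If $h$ had no zero, Brouwer's theorem would give a fixed point of $-h/\|h\|$, contradicting this inequality. A zero of $h$ gives (3.2). □

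**3.3. Application to obtuse bases.**

PROPOSITION 3.4. *A real $G$ whose signed graph is connected and obtuse has the real rank-one property.*

*Proof.* We may assume that $G_{jk}\le0$ for $j\ne k$. In the interior case $1-d_jd_k>0$, so $M(d)$ has the same signs as $G$. Its nullity is at most one.

For (3.2), consider the set of vectors $\alpha\ge0$ such that

$$\alpha_j(G\alpha)_j\le(GR)_{jj},\qquad j=1,\dots,n.$$

It contains the vector with entries $\sqrt{R_{jj}}$. It is compact, as one sees by summing the inequalities. Choose $\alpha$ in this set with $\sum\alpha_j$ maximal. Increasing $\alpha_j$ does not increase the left side of any inequality other than the $j$th. So the $j$th inequality cannot be strict, for any $j$. □

**3.4. Application to triangles.**

PROPOSITION 3.5. *A matrix $G$ of order three with a connected graph has the rank-one property. If it is real, it also has the real rank-one property.*

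*Proof.* In the interior case $M(d)\ne0$, so only $\mathrm{rank}\,M(d)=1$ needs attention. The diagonal of $M(d)$ is positive, and we can scale the eigenvectors so that $M(d)=\mathbf 1\mathbf 1^T$. Then $G_{jk}=1/(1-\bar d_jd_k)$. The $d_j$ are distinct because $G$ is nonsingular.

Let $\omega(s)=\prod_k(s-d_k)$. The kernel of $M(d)$ consists of the vectors with entries

$$\alpha_k=\frac{q_0+q_1d_k}{\omega'(d_k)},\qquad q_0,q_1\in\mathbb C.$$

Partial fractions give

$$\sum_k\frac{d_k\alpha_k}{1-sd_k}=\frac{q_0s+q_1}{\prod_k(1-sd_k)}.$$

Putting $s=\bar d_j$ and multiplying by $\bar\alpha_j$, we obtain

$$g(\alpha\alpha^H)_j=\frac{b+a\,\bar d_j+\bar b\,\bar d_j^{\,2}}{\overline{\omega'(d_j)}\ \prod_k(1-\bar d_jd_k)},\qquad a=|q_0|^2+|q_1|^2,\quad b=\bar q_0q_1. \tag{3.4}$$

This expression is real-linear in $(a,b)$, and the pairs $(a,b)$ fill the convex cone $2|b|\le a$. Since $R$ is a sum of such matrices $\alpha\alpha^H$, the vector $g(R)$ is produced by a single pair $(q_0,q_1)$. For real data, the same argument works with real $q_0,q_1$.

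For (3.2), write $G=U^HU$ with $U$ of order three. Up to conjugation, the set

$$\{\bar\alpha\circ G\alpha:\ \|\alpha\|_G=1\}$$

is the joint numerical range of $T(e_1),T(e_2),T(e_3)$. The joint numerical range of any commuting complex matrices of order three is convex [14]. Hence this set contains the convex combination $\mathrm{dg}(GR)$.

In the real case we use Brickman's theorem [2]: two real quadratic forms map the unit sphere of $\mathbb R^n$, $n\ge3$, onto a convex set. Two forms suffice, since the three coordinates sum to one. □

## 4. The gap at step $N-1$.

**4.1. General context.** For $w\in\mathbb C^N$ define

$$\nu(G,w)=\min\{\|\alpha\|_G\|\gamma\|_{G^{-1}}:\ \bar\gamma\circ\alpha=w\},\qquad \nu_*(G,w)=\max\{|w^Td|:\ \|T(d)\|\le1\}.$$

The function $\nu_*$ is a norm in $w$ and is jointly continuous in $(G,w)$. Moreover $\nu_*(G,e_1)\le1$, because $d_1$ is an eigenvalue of $T(d)$. The function $\nu$ is absolutely homogeneous in $w$. It is jointly lower semicontinuous, as one sees by scaling $\alpha$ and $\gamma$ to have equal norms and passing to convergent subsequences. In operator theory the identity $\nu=\nu_*$ is called property $\mathbb A_1(1)$ of the algebra $\{T(d)\}$; see [3].

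LEMMA 4.1. *We have $\nu_*\le\nu$. If $\mathcal D=\{d:\ w^Td=c\}$ with $w\neq0$, then*

$$\Phi=\frac{|c|}{\nu_*(G,w)},\qquad \Psi\ge\frac{|c|}{\nu(G,w)}.$$

*The last inequality is an equality if $w$ has no zero entry.*

*Proof.* The formula for $\Phi$ restates the definition of $\nu_*$. If $w=\bar\gamma\circ\alpha$, then

$$|w^Td|=|\gamma^HD\alpha|\le\|\gamma\|_{G^{-1}}\|T(d)U\alpha\|,$$

which gives both inequalities.

Now suppose that $w$ has no zero entry, and let $\|\alpha\|_G=1$. If some $\alpha_j=0$, then $d=(c/w_j)e_j$ gives $D\alpha=0$. Otherwise define $\gamma$ by $\bar\gamma\circ\alpha=w$. As $d$ runs through $\mathcal D$, the vector $\xi=D\alpha$ runs through the hyperplane $\gamma^H\xi=c$. The least value of $\|\xi\|_G$ there is $|c|/\|\gamma\|_{G^{-1}}\le|c|/\nu(G,w)$. □

Let $\lambda=(\lambda_j)$, and let $l$ be the vector of values at the origin of the Lagrange polynomials:

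$$l_j=\prod_{k\ne j}\frac{\lambda_k}{\lambda_k-\lambda_j}.$$

Then $\mathcal D_{N-1}^{(V)}=\{d:\ l^Td=1\}$ and $\mathcal D_{N-1}^{(W)}=\{d:\ (\lambda\circ l)^Td=\lambda_1l_1\}$. Consequently,

$$\Phi_{N-1}^{(V)}=\frac1{\nu_*(G,l)},\qquad \Psi_{N-1}^{(V)}=\frac1{\nu(G,l)},\qquad \frac{\Phi_{N-1}^{(W)}}{\Psi_{N-1}^{(W)}}=\frac{\nu(G,\lambda\circ l)}{\nu_*(G,\lambda\circ l)}. \tag{4.1}$$

These three quantities do not depend on how the eigenpairs are numbered.

**4.2. Gram matrices with two small eigenvalues.** Let $G_0$ be a real positive semidefinite matrix of order $n$ with kernel $K=\mathrm{span}\{\mathbf 1,y\}\subset\mathbb C^n$, where $y$ is real and has at least three distinct entries. Let $E$ be a real diagonal matrix whose Hermitian form is positive definite on $K$. On $K^\perp$ we use the norm $\|\gamma\|_+^2=\gamma^HG_0^+\gamma$, where $G_0^+$ is the pseudo-inverse.

An *admissible product* is an expression $\bar\gamma\circ\alpha$ with $\alpha\in K$ and $\gamma\perp K$. Its *cost* is $\|\alpha\|_E\|\gamma\|_+$.

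The admissible products lie in $\Sigma$, and they span it. Indeed, suppose that $d^T(\bar\gamma\circ\alpha)=0$ for all of them. Then $DK\subset K$, so $d=s\mathbf 1+ty$ and $t\,y\circ y\in K$. As $y$ takes at least three values, $t=0$.

For distinct real numbers $z_1,\dots,z_n$, let $w_j=1/\prod_{k\ne j}(z_j-z_k)$ be the weights of the divided difference. They satisfy

$$\sum_jw_jz_j^k=0\quad(0\le k\le n-2),\qquad \sum_j\frac{w_j}{s+tz_j}=\frac{(-t)^{n-1}}{\prod_j(s+tz_j)}. \tag{4.2}$$

LEMMA 4.2. *Let $L>1$. Suppose that $w$ is a sum of admissible products of total cost $a$, and that every admissible product equal to $w$ costs at least $2L^2a$. Then there are $\tau>0$ and distinct positive $\lambda_1,\dots,\lambda_n$ such that $G=G_0+\tau^2E$ is positive definite and*

$$\nu_*(G,l)<1+\frac2L,\qquad \nu(G,l)>L,\qquad \nu(G,\lambda\circ l)>L\,\nu_*(G,\lambda\circ l). \tag{4.3}$$

*Proof.* Put $G_\tau=G_0+\tau^2E$. Split vectors as $\xi=\xi'+\xi''$ with $\xi'\in K$ and $\xi''\perp K$, and let $E_K$ be the compression of $E$ to $K$. Since $2\tau^2\|\xi'\|\|\xi''\|\le\tau(\tau^2\|\xi'\|^2+\|\xi''\|^2)$, we have, uniformly in $\xi$,

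$$\xi^HG_\tau\xi=(1+O(\tau))\big(\tau^2\|\xi'\|_E^2+\|\xi''\|_{G_0}^2\big).$$

Hence $G_\tau$ is positive definite for small $\tau$, and

$$\xi^HG_\tau^{-1}\xi=(1+O(\tau))\big(\tau^{-2}\|\xi'\|^2_{E_K^{-1}}+\|\xi''\|_+^2\big).$$

We claim that, if $v_\tau\to w$ as $\tau\to0$, then

$$\liminf\frac{\nu(G_\tau,v_\tau)}\tau\ge2L^2a, \tag{4.4}$$

and that, if in addition $v_\tau\in\Sigma$, then

$$\limsup\frac{\nu_*(G_\tau,v_\tau)}\tau\le a. \tag{4.5}$$

For (4.4), suppose that the quotient has a finite limit along some sequence. Take optimal factorizations $v_\tau=\bar\gamma\circ\alpha$ with $\|\alpha\|_{G_\tau}=\tau$. The two norm formulas show that $\alpha$ and $\gamma$ remain bounded, with $\alpha''\to0$ and $\gamma'\to0$. A subsequence converges to an admissible product equal to $w$, whose cost does not exceed the limit. This proves (4.4).

For (4.5), note that a fixed admissible product of cost $\kappa$ has $\nu_*\le\nu\le(1+O(\tau))\tau\kappa$. Thus $\nu_*(G_\tau,w)\le(1+O(\tau))\tau a$. Using a basis of $\Sigma$ made of admissible products, we also get $\nu_*(G_\tau,v_\tau-w)=O(\tau\|v_\tau-w\|)$. This proves (4.5).

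Now take $\lambda_j=1+\sigma z_j$ with $\sigma>0$ small. Put $v_j=w_j/\lambda_j$ and $c=\sum_jv_j$. By (4.2),

$$c=\frac{(-\sigma)^{n-1}}{\prod_j\lambda_j},\qquad l=\frac vc,\qquad \lambda\circ l=\frac wc.$$

Choose $\tau=|c|/(La)$ and let $\sigma\to0$. Then $\tau\to0$, and both $v$ and $v-ce_1\in\Sigma$ tend to $w$. Therefore

$$\nu_*(G_\tau,l)\le1+\frac{\nu_*(G_\tau,v-ce_1)}{|c|}\le1+\frac1L+o(1),\qquad \liminf\nu(G_\tau,l)\ge2L.$$

The third inequality of (4.3) follows from (4.4) and (4.5) with $v_\tau=w$. □

**4.3. Application to frustrated cycles.**

PROPOSITION 4.3. *Consider either a frustrated cycle of length $n\ge4$, or a frustrated triangle with one pendant edge ($n=4$). For every $L>1$ there are a real positive definite $G$ with this signed graph and distinct positive $\lambda_1,\dots,\lambda_n$ that satisfy (4.3).*

*Proof.* On each of these graphs, any two frustrated signings differ by sign changes of the eigenvectors. So it suffices to treat one signing.

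*The cycle.* Let $J$ be the symmetric matrix with $J_{jj}=2\cos(\pi/n)$, $J_{j,j+1}=-1$, $J_{1n}=1$, and zeros elsewhere above the diagonal. Its eigenvalues are

$$2\cos\frac\pi n-2\cos\frac{(2k+1)\pi}n,\qquad k=0,\dots,n-1.$$

So $J\succeq0$, with a kernel of dimension two. The kernel is spanned by $(\cos\theta_j)$ and $(\sin\theta_j)$, where $\theta_j=(2j-n-1)\pi/(2n)$. Put

$$C=\mathrm{diag}(\cos\theta_j),\qquad G_0=CJC,\qquad y_j=z_j=\tan\theta_j.$$

Then $G_0$ has exactly one acute edge, and its kernel is $K=\mathrm{span}\{\mathbf 1,z\}$.

The form of $E$ on $K$ is determined by the sums $\sum_jE_{jj}z_j^k$, $k=0,1,2$, which can be given any real values. For $\eta>0$ we choose $E$ so that

$$\|s(\mathbf 1+\eta z)+tz\|_E^2=\eta^4|s|^2+|t|^2.$$

Since $n\ge4$, both $w$ and $w\circ z$ are orthogonal to $K$, by (4.2). The identity

$$w=(w-\eta\,w\circ z)\circ(\mathbf 1+\eta z)+(\eta^2\,w\circ z)\circ z$$

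thus expresses $w$ as a sum of admissible products of total cost $a=O(\eta^2)$.

On the other hand, let $w=\bar\gamma\circ(s\mathbf 1+tz)$ be admissible. Then $\sum_j w_j/(s+tz_j)=\sum_j\bar\gamma_j=0$, so $t=0$ by (4.2). The cost is therefore $\|\mathbf 1\|_E\|w\|_+\ge\eta\|w\|_+$. Lemma 4.2 applies when $\eta$ is small.

*The triangle with a pendant edge.* Define $G_0$ by

$$\alpha^HG_0\alpha=|\alpha_1-2\alpha_2+\alpha_3|^2+|\alpha_1-\alpha_4|^2.$$

Its only acute edge is $\{1,3\}$, and its kernel is spanned by $\mathbf 1$ and $y=(-1,0,1,-1)^T$. Take $E=I$ and $z=(-2,-1,1,2)^T$, so that $w=\frac1{12}(-1,2,-2,1)^T$. Being in $\Sigma$, this vector is a sum of admissible products.

Suppose that it were a single admissible product. Then $\alpha_1=\alpha_4$ would give $\gamma_1+\gamma_4=0$, and $\gamma\perp y$ would give $\gamma_3=0$. This contradicts $w_3\neq0$. So Lemma 4.2 applies for every $L$.

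In both cases $E$ is diagonal, so $G$ has the signed graph of $G_0$. □

## 5. Main results.

**5.1. The zero-one laws.** We say that the equality *fails completely* in a class of matrices of order $N$ if, for every $\varepsilon>0$, the class contains a real matrix with positive eigenvalues such that

$$\Psi_{N-1}^{(V)}<\varepsilon,\qquad \Phi_{N-1}^{(V)}>1-\varepsilon,\qquad \Psi_{N-1}^{(W)}<\varepsilon\,\Phi_{N-1}^{(W)}. \tag{5.1}$$

THEOREM 5.1. *Fix a signed graph on $N$ vertices. Consider all matrices $A=U\Lambda U^{-1}$ with distinct nonzero real eigenvalues and a real $U$ having this signed graph.*

1. *If every component is obtuse or is a triangle, then $\Psi_m^{(V)}=\Phi_m^{(V)}$ and $\Psi_m^{(W)}=\Phi_m^{(W)}$ for all these matrices and all $m$. Both values are attained by real initial vectors.*
2. *Otherwise the equality fails completely in this class.*

*Proof.* For real eigenvalues, $\mathcal D_m^{(V)}$ and $\mathcal D_m^{(W)}$ are invariant under conjugation. The first assertion thus follows from Lemma 3.1 and Propositions 3.4 and 3.5.

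In the second case, some component has at least four vertices and contains a frustrated cycle. If this cycle is a triangle, a fourth vertex is adjacent to it. So the signed graph has a subgraph, not necessarily induced, of one of the two kinds in Proposition 4.3. Number its vertices $1,\dots,n$. Let $0<\varepsilon<1$, and take $G$ and $\lambda_1,\dots,\lambda_n$ from that proposition with $L=2/\varepsilon$.

Replacing $G$ by $G\oplus I_{N-n}$ and appending zeros to a vector changes neither $\nu$ nor $\nu_*$. Put $\lambda_k=kt$ for $k>n$, and let $t\to\infty$. For $j\le n$, the new $l_j$ tends to its former value. For $j>n$, we have $l_j=O(t^{-n})$ and $\lambda_jl_j=O(t^{1-n})$. Since $\nu$ is lower semicontinuous and $\nu_*$ is continuous, (4.3) holds in order $N$ for large $t$.

For the same reason, (4.3) persists when we insert sufficiently small entries, with the prescribed signs, at the edges that are still missing. Let $U$ be the positive definite square root of the resulting Gram matrix. Then (4.1) gives (5.1). □

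THEOREM 5.2. *Fix a graph on $N$ vertices. Consider all complex matrices with distinct nonzero eigenvalues and this eigenvector graph.*

1. *If every component is a tree or a triangle, then $\Psi_m^{(V)}=\Phi_m^{(V)}$ and $\Psi_m^{(W)}=\Phi_m^{(W)}$ for all these matrices and all $m$.*
2. *Otherwise the equality fails completely in this class.*

*Proof.* The first assertion follows from Lemma 3.1 and Propositions 3.3 and 3.5. In the second case, some component has at least four vertices and contains a cycle. Declare one edge of this cycle acute and all other edges obtuse, and apply Theorem 5.1. □

For a forest, the convex program of [1] needs only one additional complex variable per edge.

COROLLARY 5.3. *Suppose that the eigenvector graph is a forest and that all $\|u_j\|=1$. Let $\mathcal B$ be the convex set of Hermitian matrices $B$ with*

$$B_{jj}\ge0,\qquad |B_{jk}|^2\le|u_j^Hu_k|^2B_{jj}B_{kk},\qquad \sum_{j,k}B_{jk}=1.$$

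*Then, with $X=V_{m+1}$ for GMRES and $X=W_{m+1}$ for the Arnoldi method,*

$$\Psi^2=\Phi^2=\max_{B\in\mathcal B}\ \min_{t_1=1}\ t^HX^HBXt.$$

*The inner minimum is concave in $B$. It equals $1/\big(e_1^T(X^HBX)^{-1}e_1\big)$ whenever the inverse exists.*

*Proof.* Consider a partial Hermitian matrix specified on the diagonal and on the edges of a forest. It has a positive semidefinite completion whenever its specified principal submatrices of orders one and two are positive semidefinite [9]. Hence $\mathcal B=\{G\circ R^T:\ R\in\mathcal R\}$. Now use (2.1) and Theorem 5.2. □

When there are no edges, $B=\mathrm{diag}(\beta)$ with $\beta$ in the simplex, and we recover Theorem 5.1 of [1].

REMARK 5.4. Left eigenvectors may be used in place of right ones. Indeed, $\Psi$ is the largest value of $|y^HT(d)x|$ over the pairs $\|x\|,\|y\|\le1$ for which $y^HT(d)x$ is constant on $\mathcal D$. This description is invariant under taking adjoints; for GMRES compare [5].

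For example, let $A=A_0+uy^H$, where $A_0$ is normal, $u$ is an eigenvector of $A_0$, and $y$ is arbitrary. Such matrices arise in Wielandt deflation. If the eigenvalues of $A$ are distinct and nonzero, then $N-1$ of its left eigenvectors are mutually orthogonal. The graph of its left eigenvectors is therefore a forest, and both equalities hold at every step.

**5.2. Stability under perturbation of the eigenvectors.** Exact orthogonality is lost under perturbation. We now determine when the equality is not.

THEOREM 5.5. *Let $N\ge4$ and let $U\in\mathbb C^{N\times N}$ be invertible. The following statements are equivalent.*

(a) *For every eigenvector matrix in some neighborhood of $U$, we have $\Psi_m^{(V)}=\Phi_m^{(V)}$ for all distinct nonzero complex eigenvalues and all $m$.*

(b) *Every nonscalar matrix $UDU^{-1}$, with $D$ diagonal, has a simple largest singular value.*

*These statements hold if the graph is a tree, and they fail if it is disconnected. When they hold, the Arnoldi equality also holds near $U$ for all such eigenvalues and all $m$.*

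*Proof.* If the graph is disconnected, let $d$ equal $1$ on one component and $-1$ elsewhere. Then $T(d)$ is unitary and nonscalar, so (b) fails. If the graph is connected, Lemma 3.2 shows that $T(d)$ is nonscalar of norm one exactly when $d\in\mathbb D^N$ and $M(d)$ is semidefinite and singular. The nullity of $M(d)$ is then the multiplicity of the largest singular value. So (b) is condition (S). By Proposition 3.3 and Lemma 3.1, it holds for trees and implies both equalities near $U$.

Suppose now that (b) fails. We disprove (a) in four steps.

*Step 1. Arbitrarily near $U$ there is a basis for which some $d\in\mathbb D^N$ gives $M(d)\succeq0$ with nullity at least two.* If the graph is connected, $U$ itself will do.

Otherwise choose $d$ with distinct entries so that $T(d)$ has norm one on the span of each component. This is possible because the entries on each component may be scaled and rotated independently. The singular value decomposition then has the form

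$$T(d)=X\,\mathrm{diag}(1,1,\sigma_3,\dots,\sigma_N)\,Y^H.$$

Multiply $\sigma_3,\dots,\sigma_N$ by a factor slightly less than one. Move the unitary matrix $X$ slightly, so that the span of its first two columns meets that of the first two columns of $Y$ only at zero. This is possible since $N\ge4$. An eigenvector of the new matrix with a unimodular eigenvalue would lie in both spans, so all its eigenvalues are in $\mathbb D$. As the eigenvalues of $T(d)$ are simple, the new matrix has an eigenvector matrix close to $U$.

*Step 2. We may also arrange that the nullity is exactly two and that $g$ is injective on the Hermitian matrices $R$ with $M(d)R=0$.* Write $M(d)=C^HC$ with $C$ of size $(N-2)\times N$. We regard $(C,d)$ as free parameters, with

$$G_{jk}=\frac{(C^HC)_{jk}}{1-\bar d_jd_k}.$$

The pairs with $C$ of full rank and $d\in\mathbb D^N$ form a connected open set, whose closure contains the pair from Step 1. On this set the orthogonal projector $\Pi$ onto $\ker C$ is real-analytic. The injectivity we want means that the real-linear map $R\mapsto g(\Pi R\Pi)$ on Hermitian matrices has rank four. By analyticity this holds on a dense subset if it holds at one point.

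Let the rows of $C$ represent the linear forms $\alpha_1+\alpha_2+\alpha_3$, $\alpha_1-\alpha_4$, and $\alpha_j$ for $j\ge5$. Let the $d_j$ be distinct, with $d_1=0$. Parametrize $\alpha_1,\alpha_2,\alpha_3$ by $q_0,q_1$ as in Proposition 3.5, so that $\alpha_4=\alpha_1=q_0/\omega'(0)$ on $\ker C$. The fourth entry of $g(\alpha\alpha^H)$ is

$$\frac{d_4\,|\alpha_1|^2}{1-|d_4|^2},$$

which determines $|q_0|^2$. The first three entries are given by (3.4), with $d_4|\alpha_1|^2$ subtracted from the first. They then determine $a$ and $b$. Thus $\alpha\alpha^H$ is a real-linear function of $g(\alpha\alpha^H)$ on $\ker C$, which proves injectivity at this point.

A small change of $(C,d)$ produces a small change of $G$, and this can be realized by a small change of the basis.

*Step 3. For such a basis, $\nu(G,w)>\nu_*(G,w)$ for some $w$.* Choose $R\in\mathcal R$ of rank two with $M(d)R=0$. Then $d^Hg(R)=1$. Put $w=\overline{g(R)}$ and $\mathcal D=\{d':\ w^Td'=1\}$. The vector $d$ minimizes $f(\cdot,R)$ on $\mathcal D$, so $F(R)=1=\|T(d)\|^2$ and $\Phi=1$.

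If $\Psi=1$, some rank-one $R'\in\mathcal R$ satisfies (2.2). Then $g(R')$ is a multiple of $g(R)$, and $d^Hg(R')=1$. Hence $g(R')=g(R)$, and Step 2 gives $R'=R$, which is absurd. So $\Psi<1$, and Lemma 4.1 gives $\nu(G,w)>1=\nu_*(G,w)$.

*Step 4. Such a $w$ can be obtained from a spectrum.* The set where $\nu>\nu_*$ is open and invariant under multiplication by nonzero scalars. By (4.1), it suffices to show that the rational map $\lambda\mapsto l$ has dense image in the hyperplane $\sum l_j=1$.

We have $\sum_jl_j\lambda_j^k=0$ for $k=1,\dots,N-1$. So a vector $\dot\lambda$ in the kernel of the differential satisfies

$$\sum_jl_j\lambda_j^{k-1}\dot\lambda_j=0,\qquad k=1,\dots,N-1.$$

Since all $l_j\ne0$, this Vandermonde system has a solution space of dimension one. The differential therefore has rank $N-1$. The map is thus dominant, and its image contains a nonempty Zariski open subset of the hyperplane. Such a subset is dense. □

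## 6. Concluding remarks.

The equivalence between the approximation and the optimization approaches needs much less than normality. Among orthogonality patterns, it is guaranteed exactly by the disjoint unions of trees and triangles. For real eigenvalues and eigenvectors it needs no orthogonality at all, provided the angles are obtuse. There is no intermediate case: a pattern that does not force equality does not bound the ratio of the two values either. For $N\ge4$, Theorem 5.5 also shows that orthogonal bases lie on the boundary of the set of bases giving the GMRES equality for every spectrum, whereas trees lie in its interior.

Our classification concerns all steps together, and the counterexamples are built at step $N-1$. We have not determined which graphs force equality at a prescribed step $m$. For $m=1$ every graph does [7, 12].
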